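\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Expected Rate Needed to Approach Stein's Exponent\\ over a Long Multi-Hop Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider binary hypothesis testing along a line of sensors, each with a single observation, as the number of hops grows. Every message has entropy at most $R$ nats under the null hypothesis, and the type-I error probability is at most $\epsilon\in(0,1)$. We determine how fast the best type-II exponent per hop approaches the centralized Stein exponent as $R\to\infty$. Let $r=(R-h_b(\epsilon))/(1-\epsilon)$. For i.i.d.\ observations with equivalent laws and a log-likelihood ratio of finite variance $V$, the gap is asymptotic to $(eV/2\Delta)\,e^{-r}$ if this ratio is lattice with span $\Delta$. It is asymptotic to $e(\pi V^2/192)^{1/3}e^{-2r/3}$ if the ratio has a density with finite differential entropy. For all other i.i.d.\ observations with equivalent laws and finite $V$, and for finite Markov chains with positive transition probabilities, we determine the gap up to a factor polynomial in $r$. The answer depends on Diophantine properties of the log-likelihood ratio. For almost every Markov chain on an alphabet $\cX$ that is tested against independence, the gap is $e^{-2mr/(3m-1)+o(r)}$ with $m=|\cX|^2-|\cX|$. The converses allow randomized rules that differ from relay to relay.
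\end{abstract}

\section{Introduction}

Sensors placed along a pipeline or a railway can often reach only their neighbors. What a remote decision center learns about the first measurements has then been re-encoded by every sensor on the way. In an alarm system of this kind, one fixes a tolerable false-alarm probability and wants the probability of a missed detection to be as small as possible. A basic design question is how many bits each link must carry for the line to detect almost as well as a center that sees all the data.

For a fixed number of hops and long blocks of observations, testing a Markov chain against independence is well understood. Maximum-rate constraints are treated in \cite{AC} for one hop and in \cite{SWW,CZT} for two. Salehkalaibar and Wigger \cite{SW} showed that an expected-rate constraint multiplies the usable rate of a single hop by $(1-\epsilon)^{-1}$. Hamad, Wigger, and Sarkiss carried this over to two hops with two decision centers \cite{HWS21}, which is the starting point of the present work. They later characterized the exponents region for any fixed number of hops \cite{HWS23}. In these multi-hop schemes the exponents of the hops add up, and all upstream evidence travels in a single flag bit. This works because long blocks make each local test almost always correct under the null hypothesis.

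The opposite regime, with many sensors and few observations per sensor, is known as tandem detection or as testing with finite memory \cite{Cover,HC,BOS}. There the local tests are unreliable, and the links must also carry the accumulated evidence. With one-bit messages, the Bayesian error probability of a tandem decays subexponentially in its length \cite{TTW1}. Similar losses occur in deep regular trees \cite{KM}, whereas trees of bounded height have positive exponents \cite{TTW2}. For sensors wired directly to the center, high-rate quantization theory gives the loss in exponent as a function of the rate \cite{Poor,GH}. We know of no counterpart of that theory for a long line.

This paper provides one under expected-rate constraints. We let the number of hops tend to infinity, measure rate by the entropy of a message under the null hypothesis, and ask for the rate needed to come within $g$ of Stein's exponent. Consider i.i.d.\ observations whose log-likelihood ratio $\ell$ has finite variance $V$. As $g\to0$, the required rate is $h_b(\epsilon)+(1-\epsilon)r^\star(g)+o(1)$, where
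\begin{equation}\label{eq:rstar}
r^\star(g)=\begin{cases}
\displaystyle \ln\frac{e}{g}+\ln\frac{V}{2\Delta} & \text{if $\ell$ is lattice with span $\Delta$},\\[3mm]
\displaystyle \frac32\ln\frac{e}{g}+\frac12\ln\frac{\pi V^2}{192} & \text{if $\ell$ has a density with finite differential entropy.}
\end{cases}
\end{equation}
In the second case, an asymptotically optimal relay forwards a cumulative-sum statistic rounded to the grid $3(Vj^2/2)^{1/3}$, $j=1,2,\ldots$. A second theorem covers every finite-variance $\ell$, as well as finite Markov chains with positive transition probabilities. It gives the gap up to a factor polynomial in the rate. As a consequence, the coefficient of $\ln(1/g)$ lies strictly between the values $1$ and $3/2$ in \eqref{eq:rstar} for almost every i.i.d.\ test on a finite alphabet of three or more letters. All results concern high rates. We do not determine the exponent at a fixed rate.

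The schemes combine Page's cumulative-sum statistic \cite{Page}, Kingman's second-moment argument \cite{Kingman}, and the alarm flag of \cite{SW}. Most of the work lies in the converses. Like those in \cite{HWS21,HWS23}, they begin with a change of measure \cite{TW}. We then show that any scheme with a small gap carries a statistic that moves almost like a random walk, and we bound the entropy of this statistic from below. The exact constants come from a rank-weighted potential and from the Gish--Pierce theorem \cite{GP,GLL}. The general bound uses a principle from Hochman's work \cite{Hochman}: a law whose entropy hardly grows under convolution must be locally almost uniform. Logarithmic information bounds for counters also appear, in a different problem, in \cite{BGW}.

\textit{Notation:} Logarithms are natural. We write $H$, $h$, and $h_b$ for entropy, differential entropy, and the binary entropy function, and $x^+=\max\{x,0\}$. The relation $a\sim b$ means $a/b\to1$. The positive constants $c$ and $C$ depend only on the two hypotheses and on $\epsilon$, and may change from line to line.

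\section{System Model}

Terminals $0,1,\ldots,K$ form a line, and terminal $k$ observes $X_k\in\cX$. Under both values of the hypothesis $\cH\in\{0,1\}$, the observations form a Markov chain
\[
X_0\to X_1\to\cdots\to X_K .
\]
The transition kernel is $P$ under $\cH=0$ and $Q\neq P$ under $\cH=1$. Under both hypotheses, $X_0$ follows the stationary law $P_X$ of $P$. We assume one of the following.
\begin{itemize}
\item[(I)] \emph{Independent observations.} The alphabet is a standard Borel space. The laws $P(\cdot|x)=P$ and $Q(\cdot|x)=Q$ do not depend on $x$ and are mutually absolutely continuous. The ratio $\ell=\ln(dP/dQ)$ has finite variance $V$ under $P$.
\item[(M)] \emph{Markov observations.} The alphabet is finite, and all $P(x'|x)$ and $Q(x'|x)$ are positive.
\end{itemize}
Case (M) with $Q(x'|x)=P_X(x')$ is testing against independence, as in \cite{HWS21,HWS23}, for a stationary chain. Let $\Pp_i$ and $\E_i$ refer to hypothesis $i$, and put
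\[
\ell(x,x')=\ln\frac{dP(\cdot|x)}{dQ(\cdot|x)}(x'),\qquad \ell_k=\ell(X_{k-1},X_k),\qquad D=\E_0[\ell_1].
\]
Thus $D$ is the Stein exponent of a center with access to all observations. In case (I), $\ell$ also denotes a random variable with the law of $\ell_1$ under $\Pp_0$.

Terminal $0$ forms a message $M_0$ from $X_0$. Terminal $k\geq1$ uses $(M_{k-1},X_k)$ to form a decision $\hat\cH_k$ and, if $k<K$, a message $M_k$. Messages take values in countable sets. All rules may use private randomness and may depend on $k$ and $K$. The rate constraint is
\begin{equation}\label{eq:rate}
H_{\Pp_0}(M_k)\leq R,\qquad k=0,\ldots,K-1.
\end{equation}
The type-I and type-II error probabilities are $\alpha_k=\Pp_0[\hat\cH_k=1]$ and $\beta_k=\Pp_1[\hat\cH_k=0]$.

\begin{definition}
Let $\epsilon\in(0,1)$. An exponent $\theta$ is \emph{$(R,\epsilon)$-achievable} if there are schemes for $K=1,2,\ldots$ that satisfy \eqref{eq:rate}, $\alpha_K\leq\epsilon$, and
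\[
\liminf_{K\to\infty}\frac1K\ln\frac1{\beta_K}\geq\theta .
\]
The supremum of these exponents is denoted by $\theta^*_\epsilon(R)$.
\end{definition}

The definition involves only the last decision, which strengthens the converses. Our schemes do not depend on $K$, and they let \emph{every} relay decide with $\alpha_k\leq\epsilon$ and $\beta_k=O(e^{-k\theta})$. Throughout, we use the effective rate
\begin{equation}\label{eq:r}
r=\frac{R-h_b(\epsilon)}{1-\epsilon}.
\end{equation}

\begin{definition}
Draw $(X_0,X_1,X_2)$ under $\Pp_0$, and let $X_1'$ be a conditionally independent copy of $X_1$ given $(X_0,X_2)$. Set
\begin{align}
\Lambda&=\ell(X_0,X_1)+\ell(X_1,X_2)-\ell(X_0,X_1')-\ell(X_1',X_2),\nonumber\\
d(\Delta)&=\E\big[\dist(\Lambda,\Delta\Z)^2\big],\qquad
G(r)=\inf_{\Delta>0}\Big\{\frac{e^{-r}}{\Delta}+d(\Delta)\Big\}.\label{eq:G}
\end{align}
\end{definition}

In case (I), $\Lambda$ is the difference of two independent copies of $\ell$. The function $d$ measures how nearly the log-likelihood ratio lives on a lattice, much like the least common denominator in Littlewood--Offord theory \cite{RV}.

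\begin{remark}\label{rem:length}
Constraint \eqref{eq:rate} is the usual idealization of an expected-length constraint. A message with an entropy of $H$ bits has a minimum expected prefix-free length in $[H,H+1]$. If arbitrary bit-strings are allowed, as in \cite{HWS21}, the minimum expected length lies in $[H-\log_2(e(H+1)),H]$ \cite{AO}. Theorem~\ref{thm:exact} below therefore determines the required prefix-free length to within $1+o(1)$ bits. Under either length convention, Theorem~\ref{thm:general} holds with a possibly larger power of $r$, and Corollary~\ref{cor} holds unchanged.
\end{remark}

\section{Coding and Decision Schemes}\label{sec:schemes}

In both schemes below, the message is a counter that records how far the accumulated evidence for $\cH=0$ lags behind a linear schedule. Under $\cH=0$ the counter drifts downward, so its entropy stays bounded along the line. To lose only $g$ in the exponent, the drift must be $O(g)$, and the counter then ranges over an interval of length about $1/g$. Each rounding costs about half its mean squared error, so a continuous statistic needs a resolution of about $\sqrt g$. This explains the coefficients $1$ and $3/2$ in \eqref{eq:rstar}.

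\subsection{A basic scheme with a uniform counter}\label{sec:uniform}

Fix a step $\Delta>0$, a drift $\gamma>0$, and a threshold $y$. In case (I), let $\bar\ell=\ell-t_0$, where the constant $t_0$ satisfies $\E_0[\dist(\ell-t_0,\Delta\Z)^2]\leq d(\Delta)$. Such a constant exists by Fubini's theorem. In case (M), fix a letter $z$ and let $\bar\ell=\ell^z$, where
\begin{equation}\label{eq:lz}
\ell^z(a,b)=\ell(z,a)+\ell(a,b)-\ell(z,z)-\ell(z,b).
\end{equation}
Let $s_k$ be the point of $\Delta\Z$ nearest to $\bar\ell(X_{k-1},X_k)$, and put $\tau=\E_0[s_1]-\gamma$.

\underline{Terminal $0$} sets $B_0=0$.

\underline{Terminal $k\geq1$} computes the integer
\begin{equation}\label{eq:counter}
B_k=\Big(B_{k-1}+\lfloor k\tau/\Delta\rfloor-\lfloor (k-1)\tau/\Delta\rfloor-s_k/\Delta\Big)^+
\end{equation}
and decides $\hat\cH_k=0$ if and only if $B_k\leq y$.

The messages are $M_k=B_k$ in case (I) and $M_k=(B_k,X_k)$ in case (M). Appendix~\ref{app:uniform} analyzes this scheme.

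\subsection{A nonuniform counter for continuous log-likelihood ratios}\label{sec:nonuniform}

Assume case (I), and let $\ell$ have a density. Consider the grid
\begin{equation}\label{eq:grid}
\sigma_j=3\,(Vj^2/2)^{1/3},\qquad j=1,2,\ldots,
\end{equation}
whose spacing near a large value $s$ is $(1+o(1))\sqrt{6V/s}$. Fix a large grid point $\sigma$, a target exponent $\theta=D-g$, and a threshold $y$. For $x\geq\sigma$, let $x+\err(x)$ be the grid point nearest to $x$. For $x<\sigma$, let $\err(x)=0$. For every grid point $s\geq\sigma$, choose an offset $t(s)$ that solves
\begin{equation}\label{eq:offset}
t=\theta+\ln\E_0\big[e^{-\err(s+t-\ell)}\big].
\end{equation}
A solution exists because the right-hand side is continuous in $t$ and stays within $\sup|\err|$ of $\theta$.

\underline{Terminal $k\geq1$} receives a grid point $M_{k-1}=S_{k-1}$ and computes
\begin{equation}\label{eq:update}
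x=S_{k-1}+t(S_{k-1})-\ell_k,\qquad S_k=\max\{\sigma,\;x+\err(x)\}.
\end{equation}
It sends $M_k=S_k$ and decides $\hat\cH_k=0$ if and only if $S_k\leq y$.

\underline{Terminal $0$} privately draws $S_0$ from a law that is stationary for \eqref{eq:update} under $\Pp_0$.

Appendix~\ref{app:nonuniform} constructs this law and analyzes the scheme. All relays use the same rule.

\subsection{Spending the type-I error budget}\label{sec:budget}

We combine either scheme with the device of \cite{SW,HWS21}. With probability $\epsilon'<\epsilon$, independently of everything else, terminal $0$ sends a special alarm symbol. Every relay forwards this symbol and decides $\hat\cH_k=1$. This cannot increase any $\beta_k$.

Suppose that, without the alarm and under $\Pp_0$, the counter has bounded mean and all messages have entropy at most some $r_1<r$. With the alarm, the entropies are at most $h_b(\epsilon')+(1-\epsilon')r_1$, which is below $R$ when $\epsilon'$ is close to $\epsilon$. By Markov's inequality, a large constant $y$ then gives $\alpha_k\leq\epsilon$ for all $k$. It therefore suffices to bound the mean of the counter, the message entropy, and $\beta_k$ for the schemes without the alarm.

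\section{Results on the Optimal Exponent}

Our first theorem gives the exact asymptotics of the gap in the two classical cases. Recall that $r$ is defined in \eqref{eq:r}.

\begin{thm}\label{thm:exact}
Assume case (I), fix $\epsilon\in(0,1)$, and let $R\to\infty$.

If $\ell$ is supported on a translate of $\Delta\Z$, and $\Delta$ is the largest number with this property, then
\begin{equation}\label{eq:lattice}
D-\theta^*_\epsilon(R)\sim\frac{eV}{2\Delta}\,e^{-r}.
\end{equation}

If $\ell$ has a Lebesgue density and $h(\ell)$ is finite, then
\begin{equation}\label{eq:continuous}
D-\theta^*_\epsilon(R)\sim e\Big(\frac{\pi V^2}{192}\Big)^{1/3}e^{-2r/3}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Fix $\eta>0$ and let $g$ be sufficiently small. Appendices~\ref{app:uniform} and \ref{app:nonuniform} show that $D-g$ is achievable if $r>r^\star(g)+\eta$. Appendices~\ref{app:measure} and \ref{app:exact} show that it is not achievable if $r<r^\star(g)-\eta$. Solving $r=r^\star(g)$ for $g$ gives the two formulas.
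\end{IEEEproof}

The second theorem needs no assumption on the law of $\ell$ beyond (I) or (M).

\begin{thm}\label{thm:general}
Assume case (I) or (M), and fix $\epsilon\in(0,1)$. For all sufficiently large $R$,
\begin{equation}\label{eq:general}
r^{-13}\,G(r)\;\leq\;D-\theta^*_\epsilon(R)\;\leq\;C\,G(r).
\end{equation}
In particular, $\theta^*_\epsilon(R)<D$ at every finite rate.
\end{thm}
\begin{IEEEproof}
The upper bound is proved in Appendix~\ref{app:uniform}, and the lower bound in Appendices~\ref{app:measure} and \ref{app:general}.
\end{IEEEproof}

\begin{cor}\label{cor}
Under the assumptions of Theorem~\ref{thm:general}, $D-\theta^*_\epsilon(R)=e^{-ar+o(r)}$ in each of the following cases.
\begin{enumerate}
\item If $\Lambda$ is supported on a lattice $\Delta\Z$, then $a=1$.
\item In case (I), if $\limsup_{|\xi|\to\infty}|\E_0 e^{i\xi\ell}|<1$, then $a=2/3$.
\item In case (I) with a finite alphabet, $a=2m/(3m-1)$ with $m=|\cX|-1$, for Lebesgue-almost every $(P,Q)$.
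\item For testing against independence in case (M), $a=2m/(3m-1)$ with $m=|\cX|^2-|\cX|$, for Lebesgue-almost every $P$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

\subsection{Examples}

\emph{Gaussian observations.} For $P=\mathcal N(0,1)$ and $Q=\mathcal N(\mu,1)$ we have $V=\mu^2$, and the right-hand side of \eqref{eq:continuous} is about $0.690\,|\mu|^{4/3}e^{-2r/3}$. Sensors wired directly to the center lose an amount of order $e^{-2R}$ with $e^R$-level quantizers \cite{Poor,GH}. For small $\epsilon$, the line thus needs about three times their rate. Notice also that \eqref{eq:continuous} involves the density of $\ell$ only through its variance.

\emph{Discrete observations.} For Bernoulli laws with parameters $p$ and $q$, the span is $\Delta=|\ln\frac{p(1-q)}{q(1-p)}|$, and the gap is asymptotic to $\frac e2\,p(1-p)\Delta\,e^{-r}$. For generic laws on $2,3,4,\ldots$ letters, the decay rates $a$ are $1,\frac45,\frac34,\ldots$, and they decrease to the continuous value $\frac23$.

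\emph{Binary chains tested against independence.} Let $X_k=X_{k-1}\oplus T_k$ with uniform $X_0$ and i.i.d.\ biased bits $T_k$. This is the stationary form of the example in \cite{HWS21}. Adding $X_k$ to the message converts a scheme for the observations $(X_k)$ into one for $(T_k)$, and conversely, at a cost of at most $\ln2$ per link. By \eqref{eq:lattice}, the gap is therefore of exact order $e^{-r}$. For almost every binary chain, in contrast, it is $e^{-4r/5+o(r)}$. The block model shows neither effect, since there the finite rate $H(X_0)$ already achieves the centralized exponent.

\section{Conclusion}

We determined the rate needed to approach Stein's exponent over a long line of sensors. For independent observations with a lattice or continuous log-likelihood ratio, under the conditions of Theorem~\ref{thm:exact}, the required entropy per link is known up to $o(1)$, and a quantized cumulative sum attains it. For the other sources in (I) and (M), the gap is determined up to a polynomial factor by how well the log-likelihood ratio fits a lattice. The factor $(1-\epsilon)^{-1}$ of the block model persists and now multiplies the decay rate of the gap. The exponent at a fixed rate, and sharp constants for the other sources, remain open.

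\begin{thebibliography}{99}
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.
\bibitem{SWW} S. Salehkalaibar, M. Wigger, and L. Wang, ``Hypothesis testing over the two-hop relay network,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{CZT} D. Cao, L. Zhou, and V. Y. F. Tan, ``A strong converse theorem for hypothesis testing against independence over a two-hop network,'' \emph{Entropy}, vol. 21, 2019.
\bibitem{SW} S. Salehkalaibar and M. Wigger, ``Distributed hypothesis testing with variable-length coding,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 1, 2020.
\bibitem{HWS21} M. Hamad, M. Wigger, and M. Sarkiss, ``Two-hop network with multiple decision centers under expected-rate constraints,'' arXiv:2105.05917, 2021.
\bibitem{HWS23} M. Hamad, M. Wigger, and M. Sarkiss, ``Multi-hop network with multiple decision centers under expected-rate constraints,'' arXiv:2208.14243, 2022.
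\bibitem{Cover} T. M. Cover, ``Hypothesis testing with finite statistics,'' \emph{Ann. Math. Statist.}, vol. 40, 1969.
\bibitem{HC} M. E. Hellman and T. M. Cover, ``Learning with finite memory,'' \emph{Ann. Math. Statist.}, vol. 41, 1970.
\bibitem{BOS} T. Berg, O. Ordentlich, and O. Shayevitz, ``Statistical inference with limited memory: A survey,'' arXiv:2312.15225, 2023.
\bibitem{TTW1} W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, ``On the subexponential decay of detection error probabilities in long tandems,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{KM} Y. Kanoria and A. Montanari, ``Subexponential convergence for information aggregation on regular trees,'' arXiv:1104.2939, 2011.
\bibitem{TTW2} W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, ``Data fusion trees for detection: Does architecture matter?'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{Poor} H. V. Poor, ``Fine quantization in signal detection and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
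\bibitem{GH} R. Gupta and A. O. Hero, ``High-rate vector quantization for detection,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{Page} E. S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol. 41, 1954.
\bibitem{Kingman} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol. 49, 1962.
\bibitem{TW} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{GP} H. Gish and J. N. Pierce, ``Asymptotically efficient quantizing,'' \emph{IEEE Trans. Inf. Theory}, vol. 14, 1968.
\bibitem{GLL} R. M. Gray, T. Linder, and J. Li, ``A Lagrangian formulation of Zador's entropy-constrained quantization theorem,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{Hochman} M. Hochman, ``On self-similar sets with overlaps and inverse theorems for entropy,'' \emph{Ann. of Math.}, vol. 180, 2014.
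\bibitem{BGW} M. Braverman, S. Garg, and D. P. Woodruff, ``The coin problem with applications to data streams,'' in \emph{Proc. IEEE FOCS}, 2020.
\bibitem{RV} M. Rudelson and R. Vershynin, ``The Littlewood--Offord problem and invertibility of random matrices,'' \emph{Adv. Math.}, vol. 218, 2008.
\bibitem{AO} N. Alon and A. Orlitsky, ``A lower bound on the expected length of one-to-one codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, 1994.
\bibitem{Varju} P. P. Varj\'u, ``Absolute continuity of Bernoulli convolutions for algebraic parameters,'' \emph{J. Amer. Math. Soc.}, vol. 32, 2019.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\end{thebibliography}

\appendices

\section{Analysis of the Scheme in Subsection~\ref{sec:uniform}}\label{app:uniform}

\begin{lemma}\label{lem:d}
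(a) In case (M), for every letter $z$, the quantities
\[
d(\Delta),\qquad \E[\dist(\Lambda,\Delta\Z)^2\mid X_0=z],\qquad \max_{a,b}\dist(\ell^z(a,b),\Delta\Z)^2
\]
agree up to constant factors that do not depend on $\Delta$.

(b) In both cases, $d(\Delta)\leq\Delta^2/4$, and there is a $\Delta_0$ such that $d(\Delta)\geq c$ for all $\Delta\geq\Delta_0$. Hence $ce^{-r}\leq G(r)\leq Ce^{-2r/3}$ for $r\geq0$.
\end{lemma}
\begin{IEEEproof}
(a) Each $\ell^z(a,b)$ is a value that $\Lambda$ takes with positive probability given $X_0=z$, and $P_X(z)>0$. Conversely, replacing $\ell$ by $\ell^z$ does not change $\Lambda$, so $\Lambda$ is a signed sum of four values of $\ell^z$.

(b) Since $d(\Delta)\geq\E[\Lambda^2\one\{|\Lambda|\leq\Delta/2\}]$, it suffices to show that $\Lambda$ is not almost surely zero. In case (I) this follows from $P\neq Q$. In case (M), $\Lambda\equiv0$ gives $\ell^z\equiv0$, so $P(b|a)=\lambda Q(b|a)u(b)/u(a)$ for a constant $\lambda$ and a positive vector $u$. Then $u$ is a positive eigenvector of $Q$ and is therefore constant. This forces $P=Q$.
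\end{IEEEproof}

In case (M) we use a standard consequence of the Poisson equation. For a stationary finite chain with positive transitions, the centered partial sums of $f(X_{i-1},X_i)$ differ by at most $C\|f\|_\infty$ from a martingale whose increments are bounded by $C\|f\|_\infty$. The same holds for the time-reversed chain. Let $\Delta\leq\Delta_0$ and $\gamma\leq1$.

\emph{Rate.} Unrolling \eqref{eq:counter} gives
\[
\Delta B_k\leq\Delta+\max_{0\leq j\leq k}\ \sum_{i=j+1}^k\big(\E_0[s_1]-s_i-\gamma\big).
\]
In case (I), Kingman's bound \cite{Kingman} states that the expected maximum of this random walk is at most $\Var(s_1)/(2\gamma)$. In case (M), we apply the martingale decomposition in reversed time. Hoeffding's lemma and the maximal inequality for the exponential supermartingale show that the maximum exceeds $C+x$ with probability at most $e^{-c\gamma x}$. In both cases $\E_0[B_k]\leq1+C/(\gamma\Delta)$. Comparison with a geometric law gives
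\begin{equation}\label{eq:HB}
H(B_k)\leq\ln\big(e(1+\E_0[B_k])\big).
\end{equation}

\emph{Type-II error.} If $B_k\leq y$, then $\sum_{i\leq k}s_i\geq k\tau-\Delta(y+1)$. Therefore
\[
\beta_k\leq e^{\Delta(y+1)-k\tau}\,\E_1\big[e^{\sum_{i\leq k}s_i}\big]
=e^{\Delta(y+1)-k\tau}\,\E_0\big[e^{\sum_{i\leq k}(s_i-\ell_i)}\big].
\]
Each $s_i-\ell_i$ is the sum of a constant, a rounding error of size at most $\Delta_0/2$, and, in case (M), a bounded telescoping term. In case (I), the rounding errors are i.i.d.\ with second moment at most $d(\Delta)$. In case (M), their squares are at most $Cd(\Delta)$ by Lemma~\ref{lem:d}, and the martingale decomposition applies. In both cases the last expectation is at most $C\exp\{k(\E_0[s_1]-D+Cd(\Delta))\}$. The scheme thus has exponent at least
\begin{equation}\label{eq:expA}
D-\gamma-Cd(\Delta).
\end{equation}

\emph{Upper bound in Theorem~\ref{thm:general}.} Choose $\Delta$ with $e^{-r}/\Delta+d(\Delta)\leq2G(r)$, and let $\gamma=C_1e^{-r}/\Delta$ for a large constant $C_1$. For large $r$ we have $\Delta\leq\Delta_0$ and $\gamma\leq1$, and \eqref{eq:HB} gives $H(M_k)\leq r-1$. Subsection~\ref{sec:budget} and \eqref{eq:expA} complete the proof.

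\emph{Achievability of \eqref{eq:lattice}.} Let $\Delta$ be the span and let $\gamma=g$. Then $d(\Delta)=0$ and $\Var(s_1)=V$. The exponent is at least $D-g$, and
\[
H(M_k)\leq\ln\Big(e\Big(2+\frac{V}{2g\Delta}\Big)\Big)=r^\star(g)+o(1).
\]

\section{Analysis of the Scheme in Subsection~\ref{sec:nonuniform}}\label{app:nonuniform}

\emph{Type-II error.} By \eqref{eq:update} and \eqref{eq:offset}, with $t=t(s)$,
\[
\E_1[e^{-S_k}\mid S_{k-1}=s]\leq\E_0\big[e^{-\ell}\,e^{-(s+t-\ell)-\err(s+t-\ell)}\big]=e^{-s-\theta}.
\]
Hence $\beta_k\leq e^y\,\E_1[e^{-S_k}]\leq e^{y-k\theta}$.

\emph{Rounding error.} Let $\err_1$ be the function $\err$ for the choice $\sigma=\sigma_1$, so that $|\err|\leq|\err_1|$. Let $s\to\infty$ with $t$ in a bounded set. The functions
\[
x\mapsto s\,\err_1(s+t-x)^2\,\one\{|x|\leq s/2\}
\]
are uniformly bounded. By \eqref{eq:grid}, their averages over any fixed interval tend to $6V/12=V/2$, uniformly in $t$. Step functions are dense in $L^1$, so their integrals against the density of $\ell$ have the same limit. Since $\Pp_0[|\ell|>s/2]=O(s^{-2})$, we obtain
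\begin{equation}\label{eq:mse}
s\,\E_0\big[\err_1(s+t-\ell)^2\big]\to V/2.
\end{equation}

\emph{Rate.} Fix $\eta>0$, and take $\sigma$ large and $g$ small. Note that $\sup|\err|\to0$ as $\sigma\to\infty$. From state $s$, the increment before taking the maximum in \eqref{eq:update} is $T=t-\ell+\err$, where $\err$ is evaluated at $s+t-\ell$. By \eqref{eq:offset} and \eqref{eq:mse}, for all grid points $s\geq\sigma$,
\begin{align*}
\E_0[T]&=-g+\ln\E_0\big[e^{-(\err-\E_0\err)}\big]\leq-g+(1+\eta)\frac{V}{4s},\\
\E_0[T^2]&\leq\big(\sqrt V+g+2\sup|\err|\big)^2\leq(1+\eta)V.
\end{align*}
It follows that
\[
\E_0[(S_k-\sigma)^2\mid S_{k-1}=s]\leq(s-\sigma)^2-2g(s-\sigma)+\tfrac32(1+\eta)V.
\]
Start the chain at $\sigma$ and sum over $k$. Every Ces\`aro average of the laws of $S_k$ then satisfies
\begin{equation}\label{eq:meanS}
\E_0[S]\leq\sigma+(1+\eta)\frac{3V}{4g}.
\end{equation}
These averages are tight on the discrete grid. Any limit point is a stationary law that satisfies \eqref{eq:meanS}, and terminal $0$ uses such a law.

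Put $\lambda=2g/V$. Comparison with the pmf proportional to $e^{-\lambda\sigma_j}$ gives $H(S_k)\leq\lambda\E_0[S_k]+\ln\sum_{j\geq1}e^{-\lambda\sigma_j}$. Moreover,
\[
\sum_{j\geq1}e^{-\lambda\sigma_j}\leq\int_0^\infty e^{-3\lambda(Vx^2/2)^{1/3}}dx=\frac{\Gamma(5/2)}{\lambda^{3/2}\sqrt{27V/2}}=\Big(\frac{\pi V^2}{192}\Big)^{1/2}g^{-3/2}.
\]
Thus $H(S_k)\leq r^\star(g)+\frac32\eta+2g\sigma/V$ for every $k$. Together with Subsection~\ref{sec:budget}, this proves the achievability of \eqref{eq:continuous}.

\section{A Change of Measure for Both Converses}\label{app:measure}

Suppose that $D-g$ is $(R,\epsilon)$-achievable, where $g>0$. For the $K$-hop scheme, put $M_K=\hat\cH_K$, $\mathcal A=\{M_K=0\}$, and $\tilde\Pp=\Pp_0[\,\cdot\mid\mathcal A]$. From here through Appendix~\ref{app:general}, expectations and information measures of network variables refer to $\tilde\Pp$ unless marked otherwise. Since $\Pp_0[\mathcal A]\geq1-\epsilon$ and conditioning reduces entropy,
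\begin{equation}\label{eq:Htilde}
H(M_k)\leq R/(1-\epsilon),\qquad k<K.
\end{equation}
We write $\av{a_k}$ for the limit of $K^{-1}\sum_k a_k$, where the sum runs over all $k$ for which $a_k$ is defined. Each argument below involves finitely many such averages, and we pass to a subsequence of $K$ along which they converge.

Let $p_k=\Pp_0[\mathcal A\mid X_k,M_k]$ and $q_k=\Pp_1[\mathcal A\mid X_k,M_k]$. These vanish together, because the kernels are mutually absolutely continuous. Under $\tilde\Pp$, the pairs $(X_k,M_k)$ form a Markov chain whose $k$th kernel has density $p_k/p_{k-1}$ with respect to the kernel under $\Pp_0$. Let $\kappa_k$ be the conditional relative entropy of the former kernel with respect to the latter. The chain rule gives $\sum_k\kappa_k\leq-\ln(1-\epsilon)$, so
\begin{equation}\label{eq:kappa}
\av{\kappa_k}=0.
\end{equation}

Define
\begin{equation}\label{eq:F}
F_k=\ln\frac{q_k}{p_k},\qquad Y_k=F_k-F_{k-1}-\ell_k .
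\end{equation}
These variables are finite $\tilde\Pp$-almost surely, and $F_K=0$. Both hypotheses use the same encoders and the same law of $X_0$, so
\begin{equation}\label{eq:mart}
\E[e^{Y_k}\mid\text{past}]=\E_0\Big[\frac{q_k}{q_{k-1}}e^{-\ell_k}\Bigm|X_{k-1},M_{k-1}\Big]=1,\qquad \E[e^{F_0}]\leq\frac{\beta_K}{1-\epsilon}.
\end{equation}
In particular, $F_0$ and all $Y_k$ have integrable positive parts. Their sum is $-\sum_k\ell_k$, so they are integrable. Jensen's inequality gives $\E[Y_k]\leq0$ and
\begin{equation}\label{eq:F0}
\E[F_0]\leq-K(D-g)+o(K).
\end{equation}
Under $\Pp_0$, the sum $\sum_k\ell_k$ has variance $O(K)$, and $d\tilde\Pp/d\Pp_0$ is bounded. Hence $\E[\sum_k\ell_k]=KD+O(\sqrt K)$, and
\begin{equation}\label{eq:loss}
\av{-\E[Y_k]}\leq g.
\end{equation}
Finally, if $\E[e^Z]=1$ and $u=-\E[Z]$, then $u=\E[e^Z-1-Z]\geq\frac12\E[(Z^+)^2]$. Therefore
\begin{equation}\label{eq:L1}
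\E|Z|=u+2\E[Z^+]\leq u+2\sqrt{2u}.
\end{equation}
Thus $F_k$ is a function of $(X_k,M_k)$ that follows the sums of the $\ell_k$ up to small corrections.

\section{Converse Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Fix $\eta\in(0,1/2)$. All auxiliary parameters below are fixed before we let $g\to0$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this limit. They may depend on those parameters, but not on $R$ or on the schemes.

\subsection{Preliminaries}

In case (I), $F_k$ is a function of $M_k$ alone, and the $k$th kernel under $\tilde\Pp$ depends only on $M_{k-1}$. At each step, given $M_{k-1}$, couple $X_k$ maximally with a variable $X_k^*$ of law $P$. Then $\ell_k^*=\ell(X_k^*)$ is a copy of $\ell$ that is independent of the past. Pinsker's inequality gives $\tilde\Pp[X_k\neq X_k^*]\leq\sqrt{\kappa_k/2}$, and the second moments of $\ell_k$ and $\ell_k^*$ are bounded. By \eqref{eq:kappa}, the difference $\zeta_k=\ell_k-\ell_k^*$ therefore satisfies $\av{\E|\zeta_k|}=0$. Put
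\[
Z_k=Y_k+\zeta_k=F_k-F_{k-1}-\ell_k^*,\qquad c_k=-\E[Y_k\mid M_{k-1}]=\E[e^{Y_k}-1-Y_k\mid M_{k-1}].
\]
By \eqref{eq:loss} and \eqref{eq:L1},
\begin{equation}\label{eq:Zsmall}
\av{\E[c_k]}\leq g,\qquad \E\big[|Y_k|\bigm|M_{k-1}\big]\leq c_k+2\sqrt{2c_k},\qquad \av{\E|Z_k|}=o(1).
\end{equation}

Let $\omega(x)$ be the largest entropy of an integer-valued variable with absolute mean at most $x$. This function is concave and nondecreasing, and it tends to $0$ as $x\to0$. Let $N$ be uniform on $[0,\delta]$ and independent of all other variables. For integrable $A$, writing out the density of $A+N$ gives $h(A+N)=\ln\delta+\int_0^1H(\lfloor A/\delta+t\rfloor)\,dt$; see also \cite{Varju}. Since $\int_0^1|\lfloor x+t\rfloor-\lfloor x'+t\rfloor|\,dt=|x-x'|$, it follows that
\begin{equation}\label{eq:cont}
|h(A+N)-h(A'+N)|\leq\omega(\E|A-A'|/\delta).
\end{equation}

In the lattice case, set $b=1$ and $\delta=\Delta$. In the continuous case, set $b=3/2$ and choose $\delta$ so that $h(\ell+N)\leq h(\ell)+\eta$. This is possible because relative entropy with respect to a Gaussian law is lower semicontinuous and the second moments converge as $\delta\to0$.

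Divide $[0,1]$ into $J$ equal intervals, called bins. Let $w:[0,1]\to(0,\infty)$ be continuous and have constant slope $-\nu_j<0$ on bin $j$. For uniform $U$, the variable $W=w(U)$ has $h(W)=J^{-1}\sum_j\ln\nu_j$. We choose $J$ and $w$ so that $\E[W]\leq2$ and
\begin{equation}\label{eq:W}
h(W)+(b-1)\E[\ln W]-\E[W]\geq\ln\Gamma(b)-\eta .
\end{equation}
Condition \eqref{eq:W} says that the relative entropy of $W$ with respect to the Gamma$(b)$ law is at most $\eta$. To meet it, restrict that law to a large compact interval in $(0,\infty)$ and interpolate its decreasing quantile function linearly.

\subsection{A constraint from the ranks of $F_k$}

A \emph{rank} of a variable $F$ is a uniform variable $U$ of which $F$ is a nondecreasing function; ties are broken by independent randomness. Let $\Phi(F)=\E[Fw(U)]$. Since $w$ is decreasing, the rearrangement inequality shows that $\Phi(F)\leq\E[Fw(U')]$ for every uniform $U'$, however it is coupled with $F$.

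Fix $k$. Let $U$ be a rank of $F_{k-1}$, and let $W=w(U)$. Let $(F,U,F')$ and $(\bar F,\bar U,\bar F')$ be independent copies of $(F_{k-1},U,F_k)$, both conditioned on the rank lying in bin $j$. Write $\E^{j}$ for the corresponding expectation, and define
\[
\Psi_{k,j}=\E^{j}\big[(\bar F'-F')^+\,\one\{\bar U<U\}\big].
\]
This quantity measures how much the two copies overtake each other in one hop.

Construct $U'$ by ranking $F_k$ within each bin. That is, $U'$ lies in the same bin as $U$ and is uniform there, and on each bin $F_k$ is nondecreasing in $U'$. Then
\[
\E^{j}[F'(U'-U)]=\frac1J\Big(\frac12\E^{j}[\max\{F',\bar F'\}]-\E^{j}[F'\one\{\bar U<U\}]\Big)=\frac{\Psi_{k,j}}{J}.
\]
Since $w$ is linear on each bin, we obtain
\begin{align*}
\Phi(F_k)&\leq\E[F_kw(U')]=\E[F_kW]-J^{-2}\sum_j\nu_j\Psi_{k,j}\\
&\leq\Phi(F_{k-1})+D\,\E[W]-\E[Wc_k]+w(0)\E|\zeta_k|-J^{-2}\sum_j\nu_j\Psi_{k,j}.
\end{align*}
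We sum over $k$ and use $\Phi(F_K)=0$, $\Phi(F_0)\leq\E[W]\E[F_0]$, and \eqref{eq:F0}. The result is
\begin{equation}\label{eq:budget}
J^{-2}\sum_j\nu_j\av{\Psi_{k,j}}+\av{\E[Wc_k]}\leq g\,\E[W].
\end{equation}

\subsection{From overtaking to entropy}

Let $\chi(\xi)=\E_0[e^{i\xi\ell}]$ and $\phi(x)=\frac12\E[(\Lambda-|x|)^+]$. The function $\phi$ is continuous, integrable, and nonincreasing in $|x|$. Its Fourier transform is $(1-|\chi(\xi)|^2)/(2\xi^2)\geq0$. For a finite measure $\mu$ with Fourier transform $\hat\mu$, the formula
\begin{equation}\label{eq:norm}
\|\mu\|_\phi^2=\iint\phi(x-x')\,\mu(dx)\mu(dx')=\frac1{2\pi}\int|\hat\mu(\xi)|^2\,\frac{1-|\chi(\xi)|^2}{2\xi^2}\,d\xi
\end{equation}
therefore defines a seminorm. Choose $x_0>0$ with $\phi(x_0)>0$. For a positive measure $\mu$, put $\mu_i=\mu([ix_0,(i+1)x_0))$. Then
\begin{equation}\label{eq:cells}
\phi(x_0)\sum_i\mu_i^2\leq\|\mu\|_\phi^2 .
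\end{equation}
For $\eta'>0$, the Cauchy--Schwarz inequality gives
\[
\iint\min\{\phi(x-x'),\eta'\}\,\mu(dx)\mu(dx')\leq\Big(\sum_{n\in\Z}\min\big\{\phi\big((|n|-1)^+x_0\big),\eta'\big\}\Big)\sum_i\mu_i^2.
\]
The sum over $n$ tends to zero with $\eta'$. We can thus fix $\eta'$ so that the left-hand side is at most $\eta\|\mu\|_\phi^2$ for every positive $\mu$.

Call a value of $M_{k-1}$ \emph{good} if $\E[|Z_k|\mid M_{k-1}]\leq\eta'$. By \eqref{eq:Zsmall} and Markov's inequality, the other values have average probability $O(g)$. Let $\mu_{k,j}$ be the law of $F_{k-1}$ given bin $j$, and let $\mu_{k,j}'$ be the part of it contributed by good values. Given two good values and ranks $\bar U<U$, we have $F\geq\bar F$, and the conditional mean of $(\bar F'-F')^+$ is at least $2(\phi(F-\bar F)-\eta')^+$. By symmetry,
\[
\Psi_{k,j}\geq\iint(\phi(x-x')-\eta')^+\,\mu_{k,j}'(dx)\mu_{k,j}'(dx')\geq(1-\eta)\|\mu_{k,j}'\|_\phi^2 .
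\]
The seminorm of $\mu_{k,j}-\mu_{k,j}'$ is at most $\sqrt{\phi(0)}$ times its mass. The triangle inequality, Jensen's inequality, and \eqref{eq:budget} now give
\begin{equation}\label{eq:nj}
n_j:=\av{\|\mu_{k,j}\|_\phi}\leq\sqrt{\av{\Psi_{k,j}}/(1-\eta)}+O(g)=O(\sqrt g).
\end{equation}
Put $g_1=J^{-2}\sum_j\nu_jn_j^2$ and $g_2=\av{\E[Wc_k]}$. Then \eqref{eq:budget} implies
\begin{equation}\label{eq:split}
g_1+g_2\leq\frac{g\,\E[W]}{1-\eta}+o(g).
\end{equation}
Moreover, \eqref{eq:cells} and \eqref{eq:nj} show that, for every fixed $B\geq0$,
\begin{equation}\label{eq:spread}
\Big\langle\sup_x\tilde\Pp[|F_{k-1}-x|\leq B]\Big\rangle=O(\sqrt g).
\end{equation}

Next, fix $L$ so large that, for all $\xi$,
\begin{equation}\label{eq:chooseL}
(1-\eta)V\,|\chi(\xi)|^{2L}\,\frac{4\sin^2(\delta\xi/2)}{\delta^2}\leq1-|\chi(\xi)|^2 .
\end{equation}
Near $\xi=0$ this holds because $1-|\chi(\xi)|^2\sim V\xi^2$. In the continuous case, $|\chi|$ is bounded away from $1$ elsewhere. In the lattice case, both sides have period $2\pi/\Delta$, and $|\chi|$ is bounded away from $1$ on the rest of $[-\pi/\Delta,\pi/\Delta]$ because $\Delta$ is maximal.

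Let $N'$ be the sum of $N$ and $L$ independent copies of $\ell$. By \eqref{eq:norm}, \eqref{eq:chooseL}, and Plancherel's theorem, the density $\rho$ of $F_{k-1}+N'$ given bin $j$ satisfies
\[
\|\mu_{k,j}\|_\phi^2\geq(1-\eta)\frac V2\int\rho^2\geq(1-\eta)\frac V2\,e^{-h(\rho)}.
\]
We take logarithms and apply Jensen's inequality, first over $k$ and then over $j$:
\begin{align*}
\av{h(F_{k-1}+N'\mid\text{bin})}&\geq\ln\frac{(1-\eta)V}{2}-\frac1J\sum_j\ln n_j^2\\
&\geq\ln\frac{(1-\eta)V}{2g_1}+h(W)-\ln J .
\end{align*}

The bin can be read off from $F_{k-1}+N'$ unless $|N'|>B$ or $F_{k-1}$ lies within $B$ of one of its $J-1$ separating quantiles. We apply \eqref{eq:spread}, let $B\to\infty$ after $g\to0$, and use Fano's inequality. This gives $\av{I(F_{k-1}+N';\text{bin})}=\ln J-o(1)$.

Finally, $F_{k+L}$ differs from $F_k+\sum_{i=k+1}^{k+L}\ell_i^*$ by $\sum_{i=k+1}^{k+L}Z_i$. All differential entropies here are bounded in $k$ and $K$ by \eqref{eq:Htilde}, so shifting the index does not change their averages. By \eqref{eq:cont} and \eqref{eq:Zsmall}, we therefore have $\av{h(F_k+N)}\geq\av{h(F_k+N')}-o(1)$. Combining these bounds with $-\ln g_1\geq\ln(e/g)-g_1/g$ yields
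\begin{equation}\label{eq:coarse}
\av{h(F_k+N)}\geq\ln\frac{(1-\eta)eV}{2g}+h(W)-\frac{g_1}{g}-o(1).
\end{equation}

\subsection{Combining the constraints}

We claim that in both cases
\begin{equation}\label{eq:claim}
\av{H(M_k)}\geq r^\star(g)-C\eta-o(1).
\end{equation}

\emph{Lattice case.} Here $H(M_k)\geq I(F_k;F_k+N)=h(F_k+N)-\ln\Delta$. The claim follows from \eqref{eq:coarse}, \eqref{eq:split}, and \eqref{eq:W} with $b=1$.

\emph{Continuous case.} We split $H(M_k)=I(M_k;M_{k-1})+H(M_k|M_{k-1})$. Data processing and \eqref{eq:cont} give
\begin{align}
I(M_k;M_{k-1})&\geq h(F_k+N)-h(\ell_k^*+Z_k+N\mid M_{k-1})\nonumber\\
&\geq h(F_k+N)-h(\ell)-\eta-\omega(\E|Z_k|/\delta).\label{eq:MI}
\end{align}

For the second term we use the Gish--Pierce theorem in the Lagrangian form of \cite{GLL}. If $\ell$ has a density, $h(\ell)$ is finite, and $H(\lfloor\ell\rfloor)<\infty$, then
\begin{equation}\label{eq:GP}
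\lim_{\lambda\to\infty}\Big(\inf_{\hat\ell}\big\{H(\hat\ell)+\lambda\E[(\ell-\hat\ell)^2]\big\}-\frac12\ln\frac{\lambda e}{6}\Big)=h(\ell),
\end{equation}
where $\hat\ell$ ranges over countably valued functions of $\ell$. Finite variance ensures that $H(\lfloor\ell\rfloor)<\infty$. The infimum is unchanged if $\hat\ell$ may be any discrete variable coupled with $\ell$. Indeed, if $\hat\ell$ has pmf $p$, then replacing it by a minimizer of $-\ln p(x)+\lambda(\ell-x)^2$ does not increase the objective.

Let $A_k$ be the integer nearest to $Z_k/\eta$. Then $H(A_k)\leq\omega(2\E|Z_k|/\eta)$, so $\av{H(A_k)}=o(1)$. Given $M_{k-1}$, the variable $\hat\ell_k=F_k-F_{k-1}-\eta A_k$ is a function of $(M_k,A_k)$, and
\[
(\hat\ell_k-\ell_k^*)^2\leq\min\{Z_k^2,\eta^2\}\leq2e^{\eta}(e^{Y_k}-1-Y_k)+2\eta|\zeta_k|.
\]
Condition on $M_{k-1}$ and on the rank $U$ of $F_{k-1}$. The variable $\ell_k^*$ still has the law of $\ell$. We apply \eqref{eq:GP} with $\lambda=W/(2g)$, which is uniformly large because $W\geq w(1)>0$. Averaging gives
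\begin{equation}\label{eq:fine}
\av{H(M_k|M_{k-1})}\geq h(\ell)+\frac12\ln\frac{e}{12g}+\frac12\E[\ln W]-e^{\eta}\frac{g_2}{g}-o(1).
\end{equation}
We add \eqref{eq:MI} and \eqref{eq:fine}, so that $h(\ell)$ cancels, and insert \eqref{eq:coarse} and \eqref{eq:split}:
\[
\av{H(M_k)}\geq\frac32\ln\frac eg+\frac12\ln\frac{V^2}{48}+h(W)+\frac12\E[\ln W]-\E[W]-C\eta-o(1).
\]
Since $\Gamma(3/2)^2=\pi/4$, condition \eqref{eq:W} turns this into \eqref{eq:claim}.

\emph{Return to the null hypothesis.} Let $\tilde p$ be the pmf of $M_k$ under $\tilde\Pp$. Under $\Pp_0$, the pmf of $M_k$ has the form $(1-\epsilon)\tilde p+\epsilon p'$ for some pmf $p'$. By concavity, a lower bound on its entropy that holds for all point masses $p'$ holds in general. When $p'$ is a point mass, the mixture component can be guessed from the message with error probability at most $\max\tilde p$. Fano's inequality thus gives
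\[
R\geq h_b(\epsilon)+(1-\epsilon)H(\tilde p)-h_b\big(\min\{\max\tilde p,\tfrac12\}\big).
\]
By \eqref{eq:spread}, the last term has average $o(1)$. Together with \eqref{eq:claim}, this shows that $r\geq r^\star(g)-C\eta-o(1)$. As $\eta$ is arbitrary, the converse is proved.

\section{Converse Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $r$ be large, and set
\[
\eta=1/r,\qquad r'=r+3\ln r,\qquad G=G(r'),\qquad g=\eta^{10}G.
\]
By \eqref{eq:G}, $G\geq r^{-3}G(r)$. It therefore suffices to show that $D-g$ is not achievable. Suppose that it is, and adopt the notation of Appendix~\ref{app:measure}. We show that the law of $F_k$ is then almost flat over more scales than \eqref{eq:Htilde} permits.

\subsection{A bound on the characteristic function}

Let $\psi_x(\xi)=1-\E[\cos(\xi\Lambda)\mid X_0=x]$, with $\Lambda$ drawn as in its definition. This number lies in $[0,1]$, because $\Lambda$ is a difference of conditionally i.i.d.\ variables. The inequality $1-\cos u\geq c\,\dist(u,2\pi\Z)^2$ and Lemma~\ref{lem:d}(a) give $\psi_x(\xi)\geq c\,\xi^2d(2\pi/|\xi|)$ for every $x$.

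By \eqref{eq:G}, $d(\Delta)\geq G/2$ whenever $\Delta\geq2e^{-r'}/G$. Hence $\psi_x(\xi)\geq cG\xi^2$ for $|\xi|\leq\xi_1:=\pi Ge^{r'}$. By Lemma~\ref{lem:d}(b), we also have $\psi_x(\xi)\geq c\xi^2$ for $|\xi|\leq2\pi/\Delta_0$. Together these bounds give
\begin{equation}\label{eq:psi}
\psi_x(\xi)\geq cG(|\xi|+\xi^2)\qquad\text{for }G\leq|\xi|\leq\xi_1 .
\end{equation}

Put $\delta_-=1/(\eta\xi_1)$ and $\delta_+=\eta/G$, so that $\delta_+/\delta_-=\pi re^{r}$. Fix a scale $\delta\in[\delta_-,\delta_+]$. On the band $\mathcal B=\{\xi:\eta/\delta\leq|\xi|\leq1/(\eta\delta)\}$, inequality \eqref{eq:psi} gives
\[
\psi_x(\xi)\geq p:=\frac{cG\eta^2}{\min\{\delta,\delta^2\}}.
\]
In particular, $p\leq1$. With $L=2\lceil1/p\rceil$ we have
\begin{equation}\label{eq:L}
(1-p)^{L/2}\leq e^{-1},\qquad gL\leq C\eta^8\min\{\delta,\delta^2\}.
\end{equation}

Fix $k$, and write $X=X_k$, $X'=X_{k+L}$, and $S=\sum_{i=k+1}^{k+L}\ell_i$. Let $\chi_{X,X'}(\xi)=\E_0[e^{i\xi S}\mid X,X']$. Under $\Pp_0$ and given $X_k,X_{k+2},\ldots,X_{k+L}$, the sum $S$ splits into $L/2$ independent two-step terms. Given its starting letter $x$, the squared modulus of the characteristic function of such a term has mean $1-\psi_x(\xi)$. Jensen's inequality and the Markov property thus give
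\begin{equation}\label{eq:chi}
\E_0\big[|\chi_{X,X'}(\xi)|^2\bigm|X\big]\leq(1-p)^{L/2}\leq e^{-1},\qquad\xi\in\mathcal B.
\end{equation}

\subsection{Flatness at one scale}

In this appendix, $N$ is an independent standard logistic variable. Its density $f_N$ satisfies $|f_N'|\leq f_N$ and $|f_N''|\leq f_N$. Hence every density $\rho$ obtained by adding $\delta N$ to an independent variable satisfies
\begin{equation}\label{eq:smooth}
|(\ln\rho)'|\leq1/\delta,\qquad|(\ln\rho)''|\leq2/\delta^2,\qquad|(\sqrt\rho)''|\leq\sqrt\rho/\delta^2 .
\end{equation}
Let $h_k(\delta)=h(F_k+\delta N\mid X_k)$. Since $F_k$ is a function of $(X_k,M_k)$,
\begin{equation}\label{eq:hk}
0\leq h_k(\delta)-\ln\delta-h(N)\leq H(M_k).
\end{equation}

Let $Z=\sum_{i=k+1}^{k+L}Y_i=F_{k+L}-F_k-S$. By \eqref{eq:mart}, \eqref{eq:loss}, \eqref{eq:L1}, and \eqref{eq:L}, we have $\av{\E|Z|}\leq C\eta^4\delta$. As in \cite{PW}, bounding entropy by cross-entropy and using the first inequality in \eqref{eq:smooth} gives
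\begin{equation}\label{eq:step}
h(F_k+S+\delta N\mid X,X')\leq h_{k+L}(\delta)+\E|Z|/\delta .
\end{equation}
The left-hand side equals $h_k(\delta)+I_k-I_k'$, where
\[
I_k=I(S;F_k+S+\delta N\mid X,X'),\qquad I_k'=I(F_k+\delta N;X',S\mid X).
\]

Given $(X_k,M_k)$, the conditional relative entropy between the laws of $(X_{k+1},\ldots,X_{k+L})$ under $\tilde\Pp$ and $\Pp_0$ is at most $\bar\kappa_k=\sum_{i=k+1}^{k+L}\kappa_i$. By the chain rule, $\bar\kappa_k$ bounds both $I_k'$ and the same relative entropy given $X_k$ alone. Also, $\av{\bar\kappa_k}=0$ by \eqref{eq:kappa}. When we average \eqref{eq:step}, the bounded terms $h_k(\delta)$ telescope, and we obtain $\av{I_k}\leq C\eta^4$.

Let $f_X$ be the square root of the density of $F_k+\delta N$ given $X$. Let $v_{X,X'}$ be the square root of the density of $F_k+S+\delta N$ given $(X,X')$. The density of $F_k+S+\delta N$ given $(X,X',S)$ has mean relative entropy $I_k'$ with respect to $f_X^2(\cdot-S)$, and $I_k$ with respect to $v_{X,X'}^2$. Relative entropy dominates the squared $L^2$ distance between square roots of densities. Therefore
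\[
\E\big\|f_X(\cdot-S)-v_{X,X'}\big\|_2^2\leq2I_k+2I_k' .
\]

The squared norm is at most $2$. By Pinsker's inequality, we may thus let the observations after $X$ follow the kernel $P$, at an additive cost of at most $\sqrt{2\bar\kappa_k}$. Under this law and given $(X,X')$, the mean squared distance from $f_X(\cdot-S)$ to any fixed function is at least its variance in $L^2$. By Plancherel's theorem, with the unitary Fourier transform, this variance is
\[
\int|\hat f_X(\xi)|^2\big(1-|\chi_{X,X'}(\xi)|^2\big)\,d\xi .
\]
Hence \eqref{eq:chi} gives $\av{\E\int_{\mathcal B}|\hat f_X|^2}\leq C\eta^4$.

We now split the frequencies into those below, in, and above $\mathcal B$:
\[
\delta^2\int\xi^2|\hat f_X|^2\leq\eta^2+\eta^{-2}\int_{\mathcal B}|\hat f_X|^2+\eta^2\delta^4\int\xi^4|\hat f_X|^2 .
\]
By \eqref{eq:smooth}, the last term is at most $\eta^2$. So the conditional Fisher information $\mathcal J_k=4\E\|f_X'\|_2^2$ of $F_k+\delta N$ satisfies $\delta^2\av{\mathcal J_k}\leq C\eta^2$. The cross-entropy bound, Taylor's formula with \eqref{eq:smooth}, and the Cauchy--Schwarz inequality give
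\begin{align*}
h_k((1+\eta)\delta)&\leq-\E\big[\ln f_X^2(F_k+\delta N+\eta\delta N)\big]\\
&\leq h_k(\delta)+\eta\delta\sqrt{\E[N^2]\,\mathcal J_k}+\eta^2\E[N^2].
\end{align*}
Consequently, for every $\delta\in[\delta_-,\delta_+]$,
\begin{equation}\label{eq:scale}
\av{h_k((1+\eta)\delta)}\leq\av{h_k(\delta)}+C\eta^2 .
\end{equation}

\subsection{Combining the scales}

Apply \eqref{eq:scale} at the scales $\delta_-(1+\eta)^i$, $i=0,1,\ldots$, until a scale $\delta'\geq\delta_+$ is reached. This takes at most $Cr^2=C\eta^{-2}$ steps, so $\av{h_k(\delta')}\leq\av{h_k(\delta_-)}+C$. We use the upper bound in \eqref{eq:hk} at $\delta_-$ and the lower bound at $\delta'$:
\[
\av{H(M_k)}\geq\ln(\delta_+/\delta_-)-C\geq r+\ln r-C.
\]
By \eqref{eq:Htilde}, the left-hand side is at most $r+h_b(\epsilon)/(1-\epsilon)$. For large $r$ this is a contradiction, which proves the lower bound in \eqref{eq:general}.

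\section{Proof of Corollary~\ref{cor}}\label{app:cor}

By Theorem~\ref{thm:general}, it suffices to evaluate $G$. By Lemma~\ref{lem:d}(b), only steps $\Delta\leq\Delta_0$ matter for large $r$. Part 1 follows at once. In part 2, $|\E_0e^{i\xi\ell}|$ is bounded away from $1$ for $|\xi|\geq2\pi/\Delta_0$. Since $1-|\E_0e^{2\pi i\ell/\Delta}|^2\leq2\pi^2d(\Delta)/\Delta^2$, we get $c\Delta^2\leq d(\Delta)\leq\Delta^2/4$ for $\Delta\leq\Delta_0$. Thus $G(r)$ has order $e^{-2r/3}$.

For parts 3 and 4, fix a letter $z$. Let $v\in\mathbb R^m$ be the vector $(\ell(x)-\ell(z))_{x\neq z}$ in part 3, and $(\ell^z(a,b))_{a\neq z,\,b\in\cX}$ in part 4. In both cases, $d(\Delta)$ is within constant factors of $\max_i\dist(v_i,\Delta\Z)^2$. The case $m=1$ is covered by part 1, so let $m\geq2$.

By the Borel--Cantelli lemma, almost every $v$ has nonzero coordinates with irrational ratios and satisfies
\begin{equation}\label{eq:dioph}
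\max_{i\geq2}\dist(qv_i/v_1,\Z)\geq q^{-1/(m-1)-o(1)}\qquad\text{as the integer }q\to\infty .
\end{equation}
For such $v$, the function $d$ is continuous and positive. Write $v_i=n_i\Delta+u_i$, where $n_i$ is the integer nearest to $v_i/\Delta$. Then $n_1v_i-n_iv_1=n_1u_i-n_iu_1$, and each $|n_i|$ has order $1/\Delta$ as $\Delta\to0$. So \eqref{eq:dioph} gives $d(\Delta)\geq\Delta^{2m/(m-1)+o(1)}$.

Conversely, for every large $T$, Dirichlet's theorem provides a positive integer $q\leq T$ for which the left-hand side of \eqref{eq:dioph} is at most $T^{-1/(m-1)}$. By \eqref{eq:dioph}, $q=T^{1-o(1)}$. The step $\Delta=|v_1|/q$ then satisfies $1/\Delta\leq CT$ and $d(\Delta)\leq T^{-2m/(m-1)+o(1)}$. Balancing the two terms in \eqref{eq:G} yields $G(r)=e^{-2mr/(3m-1)+o(r)}$.

It remains to check that a null set of vectors $v$ corresponds to a null set of hypotheses. In part 3, the map $Q\mapsto v$ is a diffeomorphism for each $P$. In part 4, the map $P\mapsto v$ is real-analytic on a connected open set of dimension $m$, so it suffices to find one point where its Jacobian is nonsingular.

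Take a reversible $P$ that is invertible as a matrix, and consider a first-order variation of $P$ that leaves $v$ unchanged. By \eqref{eq:lz}, it changes $\ell(a,b)$ by $t+u(b)-u(a)$ for a constant $t$ and a vector $u$. Let $f$ be the variation of $\ln P_X$. Then $\ln\big(P_X(a)P(b|a)\big)$ changes by $t+u(b)-u(a)+f(a)+f(b)$. Both marginals of this joint pmf equal $P_X$, which gives
\[
t-u+P(f+u)=0,\qquad t+u+P(f-u)=0.
\]
Adding the two equations shows that $Pf=-t$, so $f=-t$ is constant. Since $\sum_aP_X(a)f(a)=0$, we get $f=0$ and $t=0$. Then $Pu=u$, so $u$ is constant and the variation is zero. This completes the proof.

\end{document}
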